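# Task Dispatch with Low-Rank Processing Times: The Optimal Loss Exponent for Online Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online dispatch of tasks to heterogeneous, load-limited processors that earn profit for processing time. Known near-optimal guarantees need many tasks per processor. We remove this requirement when the matrix of processing times has low rank $d$, partially completed tasks earn profit, and tasks arrive at independent uniform times, as under Poisson arrivals. Let $\Lambda$ be the expected profit of the best integral offline allocation, divided by the most that one processor can earn, and let $\gamma=\min\{1/2,\,2/(d+1)\}$. We give a polynomial-time algorithm whose relative loss is $O(\Lambda^{-\gamma})$ times the fourth power of the logarithm of the expected number of tasks. It allows arbitrary task sizes and needs no knowledge of $d$ or of the task distribution. Conversely, we construct Poisson instances with $O(\Lambda)$ expected tasks on which every online algorithm loses a fraction $\Omega(\Lambda^{-\gamma})$. The constants in both bounds are independent of $d$. If only fully completed tasks earn profit, we show that a constant loss is unavoidable for arbitrarily large $\Lambda$, even at rank one.**

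## I. Introduction

A cloud provider must dispatch each task on arrival, before it knows what else will compete for its processors. Sundar and Liang [1] proposed the TDOT algorithm for this problem. It learns one price per processor from the first tasks and applies those prices to the rest. With $n$ processors, their guarantee of a $1-O(\epsilon)$ fraction of the optimum requires

$$\frac{\mathrm{OPT}}{b}\gtrsim\frac{n\ln(n/\epsilon)}{\epsilon^{3}},\tag{1}$$

where we read their normalizing constant as the largest profit $b$ of one task. This excludes a large system of small devices, each serving a few tasks.

Condition (1) treats the processors as unrelated. In the simulations of [1], however, each processing time is a task length scaled by a processor's relative speed, so the matrix of processing times has rank one. More generally, if a task needs $d$ kinds of work and their durations add, the rank is at most $d$. We ask how far (1) can be improved in terms of $d$. The answer depends on the distinction, drawn in [1], between partial-task and completed-task profit.

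Let $\Lambda$ and $\gamma$ be as in the abstract, and let $\ell=\ln(3+\lambda T)$, where $\lambda T$ is the expected number of tasks. For uniformly random arrival times and the integral offline benchmark, our contributions are as follows:

- With partial-task profit, we give a polynomial-time algorithm with relative loss $O(\ell^4\Lambda^{-\gamma})$ (Theorem 1). As a consequence, for $d\le3$ and known $b$, the right side of (1) can be replaced by $O(\ell^8/\epsilon^3)$ (Corollary 1).
- We prove that the exponent $\gamma$ is optimal for every $d$, even against algorithms that know the task distribution (Theorem 2). The worst-case exponent is $1/2$ up to rank three and decreases from rank four onward.
- With completed-task profit, we show that a constant loss persists when $\Lambda$ is proportional to $n$. This holds at rank one, and at rank two even with nearly equal processing times (Theorem 3).

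## II. Related Work

The partial-profit model is the AdWords problem with arbitrary bids. Near-optimal algorithms for random arrivals, including the price-learning method behind [1], assume that the optimum is large relative to $nb$ or that every budget is large relative to its bids [2]–[4]. Our doubling schedule comes from [3]. Low-rank processing times have been studied for offline makespan minimization [5].

The closest work with dimension-dependent regret is that of Chen, Kanoria, Kumar, and Zhang [6]. They match customers to unit-capacity providers with dot-product values, and they simulate future demand from a known distribution. Here a processor takes a bundle of tasks, its profit saturates, the distribution is unknown, and the task and processor vectors need not be bounded or regular.

Several ingredients are borrowed. Using past items as templates for future ones is a technique from stochastic bin packing [7], [8], and the configuration LP for budgeted allocation appears in [9]. The Fair-Bias algorithm [10] uses optimal transport to keep the free servers uniformly random. Harada [11] obtains uniform choices for an unknown distribution by transporting the empirical distribution of requests, including the current one. Our exploitation phase combines these two ideas. Convexity of dual solutions is known to improve rates for empirical transport [12]. Lemma 1 develops this idea for saturating profits at arbitrary scales. The square-root part of Theorem 2 adapts the multiple-secretary lower bound [13].

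## III. System Model and Problem Statement

### A. Processors and Task Arrivals

Processor $i\in\{1,\dots,n\}$ has profit rate $p_i>0$ and load limit $L_i>0$. A set $J$ of $M$ tasks arrives during $(0,T]$. The set may be fixed or random, and we write $\lambda T=\mathbb E[M]<\infty$. Given $J$, the arrival times are independent and uniform. This includes Poisson arrivals of i.i.d. tasks, which we call *Poisson instances*.

Task $j$ has processing time $t_{ji}\ge0$ on processor $i$. These times are revealed on arrival, and the task is then irrevocably dispatched or dropped. The instance has *rank at most $d$* if the matrix $(t_{ji})$ always does, that is,

$$t_{ji}=\langle\alpha_i,w_j\rangle,\qquad \alpha_i,w_j\in\mathbb R^d .$$

The controller knows $T$, the rates, and the limits. It is not given $d$, $\lambda$, or the factorization.

### B. Profit Maximization

With *partial-task profit*, a bundle $S$ of tasks on processor $i$ earns

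$$f_i(S)=p_i\min\Big\{L_i,\sum_{j\in S}t_{ji}\Big\}.$$

With *completed-task profit*, a bundle must also fit within $L_i$. In either model, OPT is the largest profit of an allocation of whole tasks, and ALG is the online profit. Since one task adds at most $\max_ip_iL_i$ to the profit, the parameter $\Lambda$ in Table I satisfies $\Lambda\le\lambda T$.

TABLE I: Notations

| Notation | Description |
|---|---|
| $B$ | $\max_i p_iL_i$ |
| $\Lambda$ | $\mathbb E[\mathrm{OPT}]/B$ |
| $\ell$ | $\ln(3+\lambda T)$ |
| $\gamma$ | $\min\{1/2,\ 2/(d+1)\}$ |
| $\beta$ | $1/\gamma-1=\max\{1,\ (d-1)/2\}$ |
| $c, C, C_0,C_1,\dots$ | positive absolute constants |

**Remark 1.** *The benchmark in [1] is the linear relaxation. Once (1) is dropped, it is unattainable even offline. For example, $n$ identical unit processors and $3n/2$ tasks of length $2/3$ have relaxed profit $n$ but $\mathrm{OPT}=5n/6$.*

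## IV. Task Dispatch through Slot Training

This section assumes partial-task profit. We scale profits so that $B=1$. Until the proof of Theorem 1, we fix $J$ and a factorization.

### A. Slots and Offline Matching

A *slot* $s$ consists of a processor $i_s$, a *template* task $j_s$, and a time share $h_s\in[0,t_{j_si_s}]$. Its value for task $j$ and its full value are

$$v_s(j)=p_{i_s}\min\{h_s,t_{ji_s}\},\qquad a_s=p_{i_s}h_s=v_s(j_s).$$

To *cut* a bundle $S$ on processor $i$, we create one slot for each template $j\in S$. The shares are the times $t_{ji}$, scaled down proportionally if their sum exceeds $L_i$. The full values then sum to $f_i(S)$. If these slots receive distinct tasks, at most one each, the processor earns at least the sum of the resulting slot values.

Given slot weights $\mu_s\ge0$ and task weights $\nu_j\ge0$, define

$$F(\mu,\nu)=\max_{x\ge0}\Big\{\sum_{s,j}v_s(j)x_{sj}:\ \sum_jx_{sj}\le\mu_s,\ \sum_sx_{sj}\le\nu_j\Big\}.$$

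We also regard $\mu$ as a measure on $J$, by placing each weight at its template. We show that $F$ is large whenever $\mu$ and $\nu$ nearly agree on a small family of sets.

We use the following theorem [14]. For every convex body $D\subset\mathbb R^d$ with centroid at the origin and every $\delta\in(0,1/2)$, some polytope $P$ with at most $e^{O(d)}\delta^{-(d-1)/2}$ vertices satisfies $(1-\delta)D\subseteq P\subseteq D$.

Given a seminorm on $\mathbb R^d$, factor out its kernel and apply this theorem to the polar of its unit ball, with $\delta=2^{-k}/3$. Taking polars again and scaling gives, for each integer $k\ge0$, an intersection $Q_k$ of at most $N_k=C_0^d2^{k(d-1)/2}$ halfspaces such that

$$\{\|w\|\le1+2^{-k}\}\subseteq Q_k\subseteq\{\|w\|\le1+2^{1-k}\}.\tag{2}$$

Let $\mathcal E_k$ consist of all sets $\{j\in J:w_j\in Q'\setminus Q\}$, where $Q'$ and $Q$ are intersections of at most $N_k$ halfspaces. The whole space is allowed. Halfspaces cut at most $(M+1)^{d+1}$ subsets from $M$ points, so

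$$\ln(1+|\mathcal E_k|)\le C_1^d\,2^{k(d-1)/2}\ln(3+M).\tag{3}$$

Fix an integer $K\ge1$, used only in the analysis. Put $\epsilon=2^{-K}$, $\epsilon_k=2^k\epsilon$, and $\xi=4(K+1)\epsilon$, and assume for now that $\xi\le1$. Define

$$Z(\mu,\nu)=\sum_{k=0}^{K-1}\max_{E\in\mathcal E_k}\big((1-\epsilon_k)\mu(E)-\nu(E)\big)^+ .$$

**Lemma 1.** *If $a_s\le a$ for every slot and $V=\sum_s\mu_sa_s$, then*

$$F(\mu,\nu)\ge(1-\xi)V-aZ(\mu,\nu).$$

*Proof.* By LP duality, $F=\sum_s\mu_su_s+\sum_j\nu_j\pi_j$ for some $u,\pi\ge0$ with $u_s+\pi_j\ge v_s(j)$ for all $s,j$.

Fix $y\in(0,a)$. Call $s$ *active* if $g_s(y)=a_s-u_s-y>0$. Define the seminorm

$$\|w\|=\max_{s\text{ active}}\frac{p_{i_s}|\langle\alpha_{i_s},w\rangle|}{u_s+y},$$

taken to be zero if no slot is active. If $\|w_j\|>1$, then some active slot has $v_s(j)>u_s+y$, and hence $\pi_j>y$.

Choose $Q_0,\dots,Q_{K-1}$ as in (2), and set $Q_{-1}=\mathbb R^d$ and $Q_K=\{\|w\|\le1\}$. These sets are nested. The shells

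$$E_k=\{j:w_j\in Q_{k-1}\setminus Q_k\},\qquad 0\le k\le K,$$

partition $\{j:\|w_j\|>1\}$, and $E_k\in\mathcal E_k$ for $k<K$.

An active slot has $\|w_{j_s}\|\ge a_s/(u_s+y)>1$, so its template lies in some $E_k$. In that case

$$0<g_s(y)\le2^{2-k}a_s.\tag{4}$$

This is trivial for $k=0$. For $k\ge1$, it follows from $a_s\le(1+2^{2-k})(u_s+y)$, which holds because $w_{j_s}\in Q_{k-1}$.

Since $\epsilon_K=1$, we obtain

$$\begin{aligned}\nu\{j:\pi_j>y\}&\ge\sum_{k=0}^K(1-\epsilon_k)\mu(E_k)-Z\\&\ge\sum_{s\text{ active}}\mu_s-\sum_{k=0}^K\epsilon_k\sum_{s\text{ satisfying (4)}}\mu_s-Z.\end{aligned}$$

For given $s$ and $k$, condition (4) holds on an interval of $y$ of length at most $2^{2-k}a_s$. Integrating over $y\in(0,a)$ therefore gives

$$\sum_j\nu_j\pi_j\ge\sum_s\mu_s(a_s-u_s)^+-4(K+1)\epsilon V-aZ.$$

Adding $\sum_s\mu_su_s$ completes the proof. $\square$

Call a random measure $\mu$ on $J$ *$\kappa$-regular* if each $\mu(E)$ is a sum of independent variables in $[0,\kappa]$, or the sum of a sample without replacement from a list of numbers in $[0,\kappa]$.

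**Lemma 2.** *Let $\mu$ be $\kappa$-regular and $\nu$ be $\kappa'$-regular, with the same mean and any joint law. Then, for some $C_2\ge1$,*

$$\mathbb E[Z(\mu,\nu)]\le(\kappa+\kappa')H,\qquad H=K(C_2/\epsilon)^\beta\ln(3+M).$$

*Proof.* Let $\bar\mu$ be the common mean and $\eta=\epsilon_k/2$. On every set $E$,

$$(1-2\eta)\mu-\nu\le\big(\mu-(1+\eta)\bar\mu\big)^++\big((1-\eta)\bar\mu-\nu\big)^+.$$

For $|z|\le1$, the usual Chernoff calculation gives $\mathbb E\,e^{z\mu(E)/\kappa}\le e^{(z+z^2)\bar\mu(E)/\kappa}$. It also holds without replacement, by [15, Theorem 4]. Hence $X_E=\mu(E)-(1+\eta)\bar\mu(E)$ satisfies $\mathbb E\,e^{\eta X_E/\kappa}\le1$, and Jensen's inequality yields

$$\mathbb E\max_{E\in\mathcal E_k}X_E^+\le(\kappa/\eta)\ln(1+|\mathcal E_k|).$$

The term involving $\nu$ is bounded in the same way, using $z=-\eta$. Now apply (3) and sum over $k$, noting that $2^{k(d-1)/2}/\epsilon_k\le\epsilon^{-\beta}$ and $d\le3\beta$. $\square$

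### B. Online Scheduling with Partial-Task Profit

Our algorithm, SLOT, works in stages. Each processor independently joins group $G_q$ with probability $2^{-q}$, for $q=1,2,\dots$. With $\theta=2^{-q}$, stage $q$ dispatches the tasks arriving in $(\theta T,2\theta T]$, using only $G_q$.

*1) Training:* Let $\mathcal A$ be the set of tasks that arrived by time $\theta T$, and let $m=|\mathcal A|$. If $m=0$, the stage does nothing. Otherwise:

- **Step 1:** Round each $t_{ji}$ down to a multiple of $L_i/m$, and let $\tilde f_i$ be the resulting profit function. Over $i\in G_q$ and $S\subseteq\mathcal A$, solve
$$\max_{x\ge0}\Big\{\sum_{i,S}\tilde f_i(S)x_{iS}:\ \sum_Sx_{iS}=1\ \ \forall i,\quad\sum_{i}\sum_{S\ni j}x_{iS}\le1\ \ \forall j\Big\}.\tag{5}$$
- **Step 2:** Each processor independently draws a bundle $S$ with probability $x_{iS}$. Cut these bundles, which may overlap, using the unrounded times. A maximum-value matching of the slots to $\mathcal A$ defines an allocation of $\mathcal A$.
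- **Step 3:** Cut the bundles of this allocation, and add a slot of share zero for each unallocated task. This gives $m$ slots, one for each template in $\mathcal A$. Let $V$ be the sum of their full values.

*2) Exploitation:* Consider the $\tau$-th arrival of the stage. If $\tau>m$, drop it. Otherwise, let $P_\tau$ be the set of the stage's first $\tau$ tasks, and let $U_\tau$ be the set of unused slots.

- **Step 4:** Compute a coupling of the uniform distributions on $U_\tau$ and $P_\tau$ that maximizes the expected slot value. Present $P_\tau$ to the solver in a fresh random order, so that ties do not depend on the arrival order.
- **Step 5:** Draw a slot from the coupling, conditioned on the current task, and mark it used. Dispatch the task to that slot's processor, or drop it if the share is zero.

### C. Performance Bound Analysis

The next lemma is used twice, first for the random groups and then for the rounding of (5). Let $R=\lceil\log_2(M+1)\rceil$.

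**Lemma 3.** *Let $\mathcal A$ contain each task $j$ independently with probability $\theta_j$. Let the processors draw independent bundles $S_i$ with $\sum_i\Pr[j\in S_i]\le\theta_j$ for all $j$. Then the best matching of their slots to $\mathcal A$ has expected value at least*

$$(1-\xi)\sum_i\mathbb E[f_i(S_i)]-3RH-1.$$

*Proof.* For $0\le r<R$, let class $r$ contain the slots with $2^{-r-1}<a_s\le2^{-r}$. The expected number of slots is at most $M$, so the slots in no class have expected total value at most 1.

Let $\mu^r$ give unit weight to each slot of class $r$, and let $q_j^r=\mathbb E[\mu^r(\{j\})]$. A processor has at most $2^{r+1}$ such slots, so $\mu^r$ is $2^{r+1}$-regular. Define $\nu_j^r=\mathbf 1[j\in\mathcal A]\,q_j^r/\theta_j$, with $0/0=0$. Then $\nu^r$ is 1-regular and has the same mean as $\mu^r$.

By Lemmas 1 and 2, the expectation of $F(\mu^r,\nu^r)$ is at least $1-\xi$ times the expected full value of the class, minus $2^{-r}(2^{r+1}+1)H\le3H$.

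Since $\sum_r\nu_j^r\le\mathbf 1[j\in\mathcal A]$, the solutions for all classes add up to a fractional matching of the slots to $\mathcal A$. Some integral matching is at least as valuable. $\square$

**Lemma 4.** *In stage $q$, $\ \mathbb E[V]\ge(1-\xi)^2\theta\,\mathrm{OPT}-6RH-3$.*

*Proof.* Let $W$ be the best profit from allocating $\mathcal A$ to $G_q$. Apply Lemma 3 with $\theta_j=\theta$, taking $S_i$ to be processor $i$'s bundle in a fixed optimal allocation if $i\in G_q$, and empty otherwise. This gives

$$\mathbb E[W]\ge(1-\xi)\theta\,\mathrm{OPT}-3RH-1.$$

Now condition on $\mathcal A$ and $G_q$. Rounding costs at most $1/m$ per task, so (5) has value at least $W-1$. Also $f_i\ge\tilde f_i$, and $V$ is at least the value of the matching in Step 2. Lemma 3 with $\theta_j=\mathbf 1[j\in\mathcal A]$ gives

$$\mathbb E[V\mid\mathcal A,G_q]\ge(1-\xi)(W-1)-3RH-1.$$

Combining the two bounds proves the claim. $\square$

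**Lemma 5.** *Suppose that the slots of a stage are obtained as in Step 3 from any allocation chosen using the training tasks and independent randomness, and that all $a_s\le1$. Then the expected profit of the stage is at least*

$$(1-\xi)\mathbb E[V]-\sqrt{\mathbb E[V]}-2H\big(1+\ln(1+M)\big).$$

*Proof.* Condition on $\mathcal A$, the slots, and the set of the stage's $m'$ tasks. Their order $j_1,\dots,j_{m'}$ is uniform. Let $\mathcal F_\tau$ be generated by $(j_\tau,\dots,j_{m'})$. Note that $\mathcal F_{\tau+1}$ determines $P_\tau$.

We claim that $U_\tau$ is a uniform $(m-\tau+1)$-subset of the slots, independent of $\mathcal F_\tau$. This is clear for $\tau=1$. If it holds for $\tau$, then $j_\tau$ is uniform on $P_\tau$, given $\mathcal F_{\tau+1}$, $U_\tau$, and the coupling. The chosen slot and $j_\tau$ are therefore distributed according to the coupling. In particular, the slot is uniform on $U_\tau$, which proves the claim for $\tau+1$.

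It also follows that the expected value obtained at step $\tau$ is $\mathbb E[F(\mu,\nu)]$, where $\mu$ and $\nu$ are the uniform distributions on $U_\tau$ and $P_\tau$.

Next condition only on $(m,m')$, and let $\tau\le\min\{m,m'\}$. The templates of $U_\tau$ form a uniform $(m-\tau+1)$-subset of $J$, and $P_\tau$ is a uniform $\tau$-subset of $J$. By Lemmas 1 and 2, step $\tau$ yields at least

$$(1-\xi)\frac{\mathbb E[V\mid m,m']}{m}-H\Big(\frac1{m-\tau+1}+\frac1\tau\Big).$$

Summing over $\tau$, it remains to show that $\mathbb E[(m-m')^+V/m]\le\sqrt{\mathbb E[V]}$, where terms with $m=0$ are zero.

Given $m+m'=\sigma$, the difference $m-m'$ is a sum of $\sigma$ fair signs, and $m>\sigma/2$ whenever it is positive. Hence $\mathbb E[((m-m')^+)^2/m]\le1$. Since $V\le m$, we have $V/m\le\sqrt{V/m}$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 1.** *On every instance of Section III with partial-task profit and rank at most $d$, SLOT achieves*

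$$\mathbb E[\mathrm{ALG}]\ge\big(1-C\ell^4\Lambda^{-\gamma}\big)\,\mathbb E[\mathrm{OPT}].$$

*Proof.* For fixed $J$, add the bounds of Lemmas 4 and 5 over stages $1,\dots,K$. These stages use disjoint processors, their values of $\theta$ sum to $1-\epsilon$, and $V\le\mathrm{OPT}$ in each. Thus

$$\mathrm{OPT}-\mathbb E[\mathrm{ALG}\mid J]\le C_3\Big(K\epsilon\,\mathrm{OPT}+K\sqrt{\mathrm{OPT}}+K^2(C_2/\epsilon)^\beta\ln^2(3+M)\Big).$$

Taking $C_3\ge8$ makes this valid also when $\xi>1$. The right side is concave in $(\mathrm{OPT},M)$, so after averaging over $J$ we may replace these by $(\Lambda,\lambda T)$.

If $C_2\Lambda^{-\gamma}>1/2$, the theorem is trivial for $C\ge2C_2$. Otherwise choose $K\ge1$ with $C_2\Lambda^{-\gamma}\le\epsilon<2C_2\Lambda^{-\gamma}$. Then $K\le2\ell$, and both $(C_2/\epsilon)^\beta$ and $\sqrt\Lambda$ are at most $\Lambda^{1-\gamma}$. The total loss is therefore $O(\ell^4\Lambda^{1-\gamma})$. $\square$

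We now express the guarantee in the terms of (1).

**Corollary 1.** *In the setting of Theorem 1, suppose that $p_it_{ji}\le b$ for a known $b$, and let $0<\delta<1$. If*

$$\frac{\mathbb E[\mathrm{OPT}]}{b}\ge\frac4\delta\Big(\frac{C\ell^4}{\delta}\Big)^{1/\gamma},$$

*then an online algorithm earns at least $(1-2\delta)\mathbb E[\mathrm{OPT}]$.*

*Proof.* Divide each processor with $p_iL_i>2b/\delta$ into equal virtual processors, each able to earn between $b/\delta$ and $2b/\delta$. This preserves the rank, and real profit is at least virtual profit.

Distribute each optimal bundle by filling its virtual processors one at a time. The overflow on a filled one is worth at most $b$, which is at most $\delta$ times its profit. So the virtual optimum is at least $\mathrm{OPT}/(1+\delta)$. The virtual instance therefore has $\Lambda\ge\delta\,\mathbb E[\mathrm{OPT}]/(4b)$, and SLOT earns at least a fraction $(1-\delta)/(1+\delta)\ge1-2\delta$ of $\mathbb E[\mathrm{OPT}]$. $\square$

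### D. Complexity Analysis

The dual of (5) is separated by maximizing $\tilde f_i(S)-\sum_{j\in S}\pi_j$ for each processor. A dynamic program over the $m+1$ possible rounded loads, capped at $L_i$, does this exactly. The ellipsoid method thus solves (5) in polynomial time, with polynomial support.

The remaining computations are matching and transportation problems. At most $M$ stages contain a task, and only those need training. SLOT therefore runs in time polynomial in the input size, for every $d$.

## V. Lower Bound with Partial-Task Profit

**Theorem 2.** *For every $d\ge1$ and $\Lambda_0\ge1$, there is a Poisson instance with partial-task profit, rank at most $d$, and $\Lambda_0\le\Lambda\le\lambda T\le C_4\Lambda_0$, on which every randomized online algorithm satisfies*

$$\mathbb E[\mathrm{ALG}]\le\big(1-c\Lambda_0^{-\gamma}\big)\,\mathbb E[\mathrm{OPT}].$$

*This holds even if the algorithm knows the task distribution.*

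*Proof.* We build many *cells* that cannot profitably exchange tasks. They are separated both by the direction of the task vector and by its length.

*1) Cells:* Set $T=L_i=1$. Let $0<\eta\le1/4$ and $g=1+\eta$. Take a maximal set of nonnegative unit vectors in $\mathbb R^d$ at pairwise distance at least $\rho=2\sqrt\eta$. Distinct members satisfy $\langle\omega,\omega'\rangle\le1-2\eta\le g^{-2}$.

A cell is a pair $(\omega,z)$, where $\omega$ is one of these vectors and $z\in\{0,\dots,\lfloor1/(3\eta)\rfloor-1\}$. It has two task types and two processor types:

| Type | Vector | Profit rate |
|---|---|---|
| short task | $g^{4z}\omega$ | – |
| long task | $g^{4z+1}\omega$ | – |
| ordinary processor | $g^{-4z}\omega$ | $g^{2z}$ |
| special processor | $g^{-4z-1}\omega$ | $g^{2z+2}$ |

All rates lie in $[1,2]$. Give both tasks of the cell the *base value* $g^{2z}$, which is what each earns alone on an ordinary processor of the cell. The *surplus* of a processor is its profit minus the base values of its tasks.

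A processor with two or more tasks has no positive surplus, since it earns at most 2. A single task of cell $(\omega',z')$ on a processor of cell $(\omega,z)$ earns at most

$$g^{2z+2}\min\{1,\langle\omega,\omega'\rangle g^{4(z'-z)}\}.$$

If the cells differ, this is at most $g^{2z'}$. For $z'>z$, use the first term of the minimum; for $z'\le z$, use the second.

Positive surplus therefore arises only on a special processor holding exactly one task from its own cell. It equals $g^{2z}\eta\ge\eta$ for a short task, and at least twice as much for a long task.

Suppose for now that ordinary processors are unlimited. Then OPT is the sum of all base values plus the best surplus of each cell. Hence $\mathrm{OPT}-\mathrm{ALG}$ is at least the sum of the cells' nonnegative shortfalls in positive surplus. Also $\lambda T\le\mathbb E[\mathrm{OPT}]\le2\lambda T$.

By monotone convergence, sufficiently many ordinary processors preserve at least half of each expected loss derived below, as well as $\mathbb E[\mathrm{OPT}]\ge\lambda T/2$. Then $\Lambda\ge\lambda T/4$.

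*2) The exponent $2/(d+1)$:* Let $N=\lceil2\Lambda_0\rceil$ and $\eta=N^{-2/(d+1)}/64$. By maximality, the balls of radius $2\rho$ around the chosen directions cover $\{w\ge0:1\le|w|\le1+\rho\}$. This set has at least $2^{-d}\rho$ times the volume of the unit ball. So there are at least $\frac14(64\eta)^{-(d-1)/2}$ directions. There are at least $1/(6\eta)$ values of $z$, and hence at least $(64\eta)^{-(d+1)/2}=N$ cells.

Use $N$ cells, each with one special processor, and let every task type arrive at rate 1. With probability $(1-e^{-1})/2$, a cell's first task is short and arrives by time $1/2$. Condition on the history through this decision.

- If the task goes to the cell's special processor, a long task of the cell follows with probability at least $1-e^{-1/2}$.
- Otherwise, no further task of the cell arrives with probability at least $e^{-2}$.

In either event the shortfall is at least $\eta$. The expected shortfall per cell is thus at least $\frac12(1-e^{-1})e^{-2}\eta>\eta/25$. Since $\lambda T=2N$, the relative loss is at least $\eta/200=\Omega(\Lambda_0^{-2/(d+1)})$.

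*3) The exponent $1/2$:* Use a single rank-one cell with $\eta=1/4$ and $N$ special processors. Here $N=\max\{N_0,\lceil4\Lambda_0\rceil\}$ for a large absolute constant $N_0$. Long tasks arrive at rate $N$ and short tasks at rate $\sqrt N$.

Let $Y$ be the number of short tasks that arrive by time $1/2$, and let $X\le Y$ be the number of special processors that receive one of them. With probability at least $1/2$, we have $\sqrt N/4\le Y\le\sqrt N$, and the number of long tasks so far is within $\sqrt N$ of $N/2$. Given any such history, each of the following disjoint events has probability $\Omega(1)$, by the central limit theorem.

- At least $N/2+\sqrt N$ further long tasks arrive. The optimum then puts a long task on every special processor, and the shortfall is at least $\eta X$.
- At most $N/2-2\sqrt N$ further tasks arrive. The optimum then gives every task its own special processor, and the shortfall is at least $\eta(Y-X)$.

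The expected loss is $\Omega(\sqrt N)$, so the relative loss is $\Omega(\Lambda_0^{-1/2})$. Taking the harder of the two constructions proves the theorem. $\square$

**Remark 2.** *The constants in Theorems 1 and 2 do not depend on $d$. Thus, when $\lambda T$ is polynomial in $\Lambda$, the loss of SLOT vanishes for $d=o(\ln\Lambda/\ln\ln\Lambda)$. For $d\ge\ln\Lambda$, the worst-case loss of every algorithm is bounded away from zero.*

**Remark 3.** *All processing times in Theorem 2 are at most 4, so $b\le4B$. The condition in Corollary 1 therefore cannot be weakened below order $\delta^{-1/\gamma}$. We do not know whether its additional factor $1/\delta$ is necessary.*

## VI. Lower Bound Without Partial-Task Profit

The TDOT-G variant in [1] is intended for completed-task profit. In that model, no algorithm has a guarantee like Theorem 1.

**Theorem 3.** *For every even $n$ and every $\delta>0$, there are Poisson instances with completed-task profit, $n$ processors, $p_i=L_i=1$, $\Lambda\ge n/3$, and $\lambda T\le2n$, on which every randomized online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\frac{199}{200}\mathbb E[\mathrm{OPT}]$. The instance can be chosen to have either*

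*(a) rank one, or*

*(b) rank at most two, with all processing times in $[1,1+\delta]$.*

*Proof.* Let $T=1$, and let every task type arrive at rate 1. Note that $\mathrm{OPT}\le n$.

(a) Let $\alpha_i=1000^{-i}$. Cell $i$ consists of processor $i$, a long task of size $1000^i$, and a short task of size $\frac23\cdot1000^i$. Processor $i$ can complete no task of a later cell and at most one task of its own cell. Tasks placed on processors of later cells earn at most $2n/1000$ in total, in expectation.

Within a cell, the short task earns $2/3$ and the long task earns 1. The argument in part 2 of Theorem 2 gives an expected shortfall of at least $\frac13\cdot\frac1{25}$ per cell. Hence the expected loss is at least $n/75-n/500>n/100$. Moreover, $\Lambda\ge\frac23(1-e^{-2})n$.

(b) For $k=1,\dots,n/2$, cell $k$ has processors at positions $6kh$ and $(6k+2)h$. It has task types at positions $(6k-1)h$, $(6k+1)h$, and $(6k+3)h$. A task at $y$ takes time

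$$\frac{\cosh(x-y)}{\cosh h}=\frac{e^xe^{-y}+e^{-x}e^{y}}{2\cosh h}$$

on a processor at $x$. This matrix has rank at most two, and its entries lie in $[1,1+\delta]$ for small $h>0$. A task fits exactly when $|x-y|=h$, and it then fills the processor. So the middle type fits both processors of its cell, and each outer type fits just one.

With probability $(1-e^{-3/2})/3$, a cell's first task is of the middle type and arrives by time $1/2$. If it is dispatched, consider the outer type that needs the same processor. If it is dropped, consider either outer type.

Let $s\in[1/2,1]$ be the remaining time. With probability $se^{-3s}\ge e^{-3}$, exactly one more task of the cell arrives and it has the type under consideration. The optimum then completes two tasks, while the algorithm completes at most one. The expected loss is therefore at least

$$\frac n2\cdot\frac{1-e^{-3/2}}3\,e^{-3}>\frac n{200}.$$

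Finally, $\Lambda\ge(1-e^{-3})n/2$. $\square$

## VII. Conclusion

For uniformly random arrival times and partial-task profit, we have determined the optimal loss exponent of rank-$d$ task dispatch against the integral optimum. It is $\min\{1/2,\,2/(d+1)\}$, and a polynomial-time training algorithm attains it up to a factor $O(\ln^4(3+\lambda T))$, for any number of processors. With completed-task profit, a constant loss can persist at rank one however large the system is. Removing the logarithmic factor, and closing the gap in Remark 3, remain open.
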